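# THE EXACT ADVICE COMPLEXITY OF ONLINE ACKNOWLEDGMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much information about the future an online acknowledgment algorithm needs in order to reach a given competitive ratio. Under the maximum-latency objective, one bit per packet yields an optimal schedule, while sublinear advice cannot beat the randomized ratio $e/(e-1)$. We find the entire curve between these two points. For every $c>1$, the advice complexity of ratio $c$ on $n$ packets is $R(c)\,n$, up to an additive $O(\log n)$, where

$$R(c)=\sup_{\beta>0}\ \log_2\frac{d+\beta+\beta c\,e^{\beta-\beta c-d}}{d+\beta c},\qquad d=\frac{\beta}{e^\beta-1}.$$

Our algorithm is deterministic and explicit. It works for arbitrary continuous, nondecreasing waiting costs revealed online. The lower bound applies to every kind of prediction, with size measured by mutual information.

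We also find the exact number of bits needed per unit of optimal cost. This rate is the same for maximum latency and for the classical sum-of-delays objective. Finally, both rates remain achievable when the advice is untrusted and the cost must stay below $2\cdot\text{OPT}+5$ on arbitrary advice.

## 1 INTRODUCTION

A receiver that acknowledges packets in batches saves messages but makes packets wait. The online acknowledgment problem (Dooly et al., 2001) asks for the best balance when future arrivals are unknown. Its two classical objectives charge each batch either its largest delay ($f_{\max}$) or the sum of its delays ($f_{\text{sum}}$). For both, the optimal competitive ratio is $2$ for deterministic algorithms and $e/(e-1)$ for randomized ones.

Predictions can lower these ratios, but the predictions in use are large. Bamas et al. (2020) take an entire predicted schedule. Anonymous (2026), the starting point of this work, takes an estimate of the next arrival time after every packet. That paper also asks whether much smaller predictions would do. It shows that $o(n)$ bits cannot give a ratio below $1.1716$ under $f_{\max}$, and a theorem of Mikkelsen (2016) raises this bound to $e/(e-1)$.

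Every improvement over prediction-free algorithms therefore takes between $\Omega(n)$ and $n$ bits. To compare prediction mechanisms, one must know the constant in front of $n$. We determine it for every competitive ratio.

**Contributions.** Our bounds involve an explicit function $R(c,\theta)$, with $R(c)=R(c,0)$, and the least value $Q(c)$ of $\theta$ at which it vanishes (Section 3).

- We give a deterministic algorithm of cost at most $c\cdot\text{OPT}$ that reads $R(c,\theta)\,n+\theta\cdot\text{OPT}+O(\log n)$ bits, for general waiting costs (Theorem 5.1). In particular, $R(c)\,n+O(\log n)$ bits suffice, and so do $Q(c)\cdot\text{OPT}+O(\log n)$ bits.
- We show that $O(\log^2 n)$ further bits guarantee cost at most $2\cdot\text{OPT}+5$ when the advice is wrong (Theorem 5.3).
- We prove a lower bound that matches up to $O(\log n)$ bits, for $f_{\max}$ and for weighted $f_{\text{sum}}$ (Theorem 6.2). It holds for randomized algorithms that know the input distribution.
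- We prove that the rate $Q(c)$ is optimal even for unweighted $f_{\text{sum}}$ (Theorem 6.3).

For example, ratio $1.1716$ takes about $0.43$ bits per packet under $f_{\max}$, and ratio $1.5$ takes about $0.02$ (Section 7).

## 2 Related Work

**Online acknowledgment and latency objectives.** The deterministic bounds are due to Dooly et al. (2001). For $f_{\text{sum}}$, Seiden (2000) proved the randomized lower bound, and Karlin et al. (2001) and Buchbinder et al. (2007) gave matching algorithms. Under $f_{\max}$, each gap between arrivals is a ski-rental instance (Karlin et al., 1994). The problem thus coincides with two-state power management, and our results apply there with $n$ counting idle periods. Bhore et al. (2026) study further, non-additive delay costs.

**Advice complexity.** For two-state power management, Böckenhauer et al. (2015) showed that sublinear advice cannot beat $7/6$ and that constant advice approaches $e/(e-1)$. Mikkelsen (2016, §6.8) closed this gap by extending an information-theoretic method of Emek et al. (2011). These results do not determine the rate for any $c\in(1,e/(e-1))$. Sharp tradeoffs are known for string guessing (Böckenhauer et al., 2014) and for asymmetric covering problems (Boyar et al., 2017). Chowdhury (2026) obtains sharp bounds for families of AdWords instances.

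**Learning-augmented and risk-sensitive algorithms.** Predictions for acknowledgment are studied by Bamas et al. (2020), Im et al. (2023) and Anonymous (2026), and for power management by Antoniadis et al. (2021). Untrusted advice was introduced by Angelopoulos et al. (2024). Dinitz et al. (2024), Christianson et al. (2024) and Basiak et al. (2026) limit the risk that a randomized algorithm does unusually badly. Advice calls for the opposite: a randomized algorithm that is as likely as possible to do unusually well.

**Our focus.** We optimize over all prediction mechanisms, using several known tools. The form of $R$ is the dual form of a rate-distortion function (Berger, 1971). Rounding with one uniform offset and the charging argument of Lemma 4.2 come from Buchbinder et al. (2007). Describing an interval by one of its points is arithmetic coding (Rissanen & Langdon, 1979). Section 5 uses the rotation argument of the cycle lemma (Dvoretzky & Motzkin, 1947), and Section 6 uses the growing bursts of Seiden (2000). The new ingredients are a primal-dual process run on exponentially reweighted offsets, a gap distribution that matches it exactly, and a way to combine two schedules at a logarithmic loss.

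## 3 Model and Preliminaries

Packets arrive at times $a_1\le\dots\le a_n$, and simultaneous arrivals are presented one at a time. Packet $j$ has a continuous, nondecreasing *waiting cost* $D_j$ on $[a_j,\infty)$, with $D_j(a_j)=0$. At time $t$, an algorithm knows the arrivals and waiting costs only up to time $t$. An acknowledgment costs $1$ and clears all pending packets. Every packet must be cleared, and clearing $j$ at time $\tau$ costs $D_j(\tau)$. We assume that $D_n$ is unbounded; among our upper bounds, only Theorem 5.3 uses this.

**Objectives.** The choice $D_j(t)=t-a_j$ gives $f_{\text{sum}}$, and $D_j(t)=w_j(t-a_j)$ gives *weighted* $f_{\text{sum}}$. The choice $D_j(t)=\min(t,a_{j+1})-a_j$, with $a_{n+1}=\infty$, gives $f_{\max}$, because the costs in a batch telescope to the delay of its oldest packet. Other acknowledgment prices reduce to $1$ by scaling.

**Offline optimum and performance measures.** We fix an optimal schedule that acknowledges only immediately after arrivals. Its cost satisfies $1\le\text{OPT}\le n$. No packet pays more than $1$ in this schedule, since otherwise an extra acknowledgment at its arrival would lower the cost. An algorithm is *$c$-competitive* if $\mathbb E[\text{ALG}]\le c\cdot\text{OPT}+a$ on all inputs, for some constant $a$.

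**Advice model.** An oracle that knows the input writes a binary tape, and we count the bits that the algorithm reads. Hidden constants may depend on $c$, $\theta$ and $a$, and $O(\log n)$ means $O(\log(n+1))$. Algorithms and oracles are assumed measurable.

**The rate functions.** For $\kappa\ge\beta>0$, define

$$d=\frac{\beta}{e^\beta-1},\qquad k=d+\kappa,\qquad \Lambda(\beta,\kappa)=\ln\frac{d+\beta+\kappa e^{\beta-k}}{k}.$$

We often use the identity $de^\beta=d+\beta$. Let $v(\beta)$ be the unique positive root of $e^{v+d}=1+\beta/v$. For $c>1$ and $\theta\ge0$, define

$$R(c,\theta)=\frac{1}{\ln 2}\max\Big\{0,\ \sup_{\beta>0}\Lambda(\beta,\ \beta c+\theta\ln2)\Big\},\qquad Q(c)=\frac1{\ln2}\sup_{\beta>0}\big(v(\beta)-(c-1)\beta\big).$$

**Lemma 3.1** (Appendix §A.1)**.** *Let $c>1$ and $\theta\ge 0$.*

*(a) $R(c,\theta)\le1$, and $R(c,\theta)=0$ if and only if $\theta\ge Q(c)$. If $R(c,\theta)>0$, the supremum defining it is attained.*

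*(b) $R(c)$ and $Q(c)$ are positive if $c<e/(e-1)$, and zero otherwise.*

*(c) As $\varepsilon\to0$, we have $R(1+\varepsilon)\to1$ and $Q(1+\varepsilon)=\log_2(1/\varepsilon)-\log_2\ln(1/\varepsilon)+O(1)$.*

## 4 Sweep Family of Algorithms

We first construct, without advice, a family of schedules indexed by a *seed* $u\in[0,1)$. The advice will point to a good seed. Seeds in a long interval take few bits to specify, so we look for an interval that is both long and cheap. A parameter $\beta$ sets the exchange rate between these two goals.

Fix $c>1$ and $\theta\ge0$, and suppose that $n$ is known. Put

$$\alpha=R(c,\theta)\ln2,\qquad \delta=\frac1{n^2},\qquad B=\Big\lceil\frac{\ln(2n)}{c-1}\Big\rceil.$$

Let $\beta$ range over the grid $\{1/n,2/n,\dots,B\}$, and let $\kappa=\beta c+\theta\ln2$. Then $\kappa>\beta$ and $\alpha\ge\Lambda(\beta,\kappa)$. Since $k=O(\log n)$, there is a constant $n_0\ge2$ such that $(k+1)^2\le n$ on the whole grid whenever $n\ge n_0$. In this section we assume $n\ge n_0$.

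**Events and runs.** For $l=1,\dots,2n^2$, a *charge* to packet $j$ occurs when $D_j$ first reaches $l\delta$. The *events* are the arrivals and charges that precede the arrival of packet $n$. They are ordered by time, with ties broken by placing charges before arrivals and then by packet index. There are $T\le3n^3$ events, and they are observable online.

A *run* decides after each event whether to acknowledge. Its cost $q_e$ at event $e$ is $\delta$ if $e$ charges a pending packet, plus $1$ if it acknowledges after $e$. Thus $0\le q_e\le2$. We write $C=\sum_e q_e$.

A run is *timely* if no packet is pending at its $2n^2$-th charge. Completing a timely run with an acknowledgment after packet $n$ gives a schedule of true cost at most

$$C+1+n\delta\le C+2,\tag{1}$$

since each packet pays at most $\delta$ beyond its charges. The optimal schedule without its last acknowledgment is a timely run with $C\le\text{OPT}-1$. We call it the *optimal run*.

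**$\text{Sweep}(\beta)$ Algorithm**

Each seed has a weight, initially $1$. The weight of a set of seeds is the integral of their weights, and $Z$ denotes the total weight. A pointer $p\in\mathbb R$ starts at $0$ and only increases. Let $p_j$ be its position when packet $j$ arrives. From then on, packet $j$ is *live* as long as $p<p_j+1$.

At each event, with $Z$ taken just before the event:

- **Arrival.** Set the target to $e^{-\alpha}Z$, and advance.
- **Charge to a live packet $j$.** Multiply by $1-\beta\delta$ the weight of every seed for which $j$ is pending. Set the target to $(1-\kappa\delta)Z$, and advance.
- **Any other charge.** Do nothing.

To *advance*, increase $p$ continuously. Each seed that the pointer passes, modulo $1$, acknowledges and has its weight multiplied by $e^{-\beta}$. Stop when the total weight equals the target or no packet is live.

The seeds passed in one event form a half-open arc $[p_{\text{old}},p_{\text{new}})$ of length at most $1$. A live packet $j$ is pending exactly for the seeds in $[p,p_j+1)$ modulo $1$. A packet that is no longer live is pending for no seed. Each seed $u$ therefore defines a run. Since $1-\beta\delta\le e^{-\beta\delta}$, its final weight is at most $e^{-\beta C(u)}$.

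The next lemma is the source of the function $\Lambda$.

**Lemma 4.1.** *After the arrival of packet $i$, at most $1/\delta+k+1$ charges go to live packets of index at most $i$.*

*Proof.* If a packet $j\le i$ is live, then so is $i$, because $p_i\ge p_j$. It therefore suffices to follow the process while $i$ is live. Let $A$ be the weight of the seeds that have acknowledged $i$. Put $x=A/Z$ and $s=1/(e^\beta-1)$, so that $s\beta=d$. Primes denote values after an event.

Consider an advance after which $i$ is still live. It stops at the target, and every seed it passes had $i$ pending. If it lowers the total weight by $\Delta$, then it raises $A$ by $s\Delta$ and lowers $Z-A$ by $(1+s)\Delta$. There are four cases.

- *(I) Packet $i$ arrives.* Here $\Delta=(1-e^{-\alpha})Z$, so $x$ starts at $x_0=s(e^\alpha-1)$.
- *(II) A later packet arrives.* Then $A'\ge A$ and $Z'\le Z$, so $x'\ge x$.
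- *(III) A live packet $j>i$ is charged.* The charge removes weight at most $\beta\delta Z$, so $\Delta\ge(\kappa-\beta)\delta Z$. Every seed with $i$ pending also has $j$ pending. Hence
$$Z'-A'\le(1-\beta\delta)(Z-A)-(\kappa-\beta)\delta Z\le(1-\kappa\delta)(Z-A),$$
and again $x'\ge x$.
- *(IV) A live packet $j\le i$ is charged.* Every seed with $j$ pending also has $i$ pending. The charge thus leaves $A$ unchanged and removes weight at most $\beta\delta(1-x)Z$. So $\Delta\ge\delta Z(\kappa-\beta+\beta x)$, and
$$x'=\frac{A+s\Delta}{(1-\kappa\delta)Z}\ge(1+\kappa\delta)x+s\delta(\kappa-\beta+\beta x)=x+k\delta(x+x_*),$$
where $x_*=s(\kappa-\beta)/k>0$.

Thus $x+x_*$ never decreases, and each event of type (IV) multiplies it by at least $1+k\delta$. Direct calculation gives

$$\frac ks(x_0+x_*)=ke^\alpha-d-\beta,\qquad \frac ks(1+x_*)=\kappa e^\beta.$$

The inequality $\alpha\ge\Lambda(\beta,\kappa)$ therefore says exactly that $x_0+x_*\ge e^{-k}(1+x_*)$.

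If $i$ is still live after $N$ events of type (IV), then $x<1$, so $(1+k\delta)^N<e^k$. Using $\ln(1+y)\ge y/(1+y)$, we get $N<1/\delta+k$. At most one further such charge can occur, namely one after which $i$ is no longer live. □

Since $1/\delta+k+1\le n^2+n<2n^2$, the run of every seed is timely.

**Lemma 4.2.** *The final total weight is at least $\exp(-\alpha n-\kappa\cdot\text{OPT}-1)$.*

*Proof.* Let $N$ be the number of charges to live packets. If the charged packet is pending in the optimal run, that run pays $\delta$ for the charge. Otherwise, assign the charge to the optimal acknowledgment that cleared the packet.

An acknowledgment after arrival $i$ is assigned only later charges to live packets of index at most $i$. By Lemma 4.1, there are at most $(1+1/n)/\delta$ of them. The optimal run has fewer than $n$ acknowledgments and costs at most $\text{OPT}-1$. Hence $\delta N\le\text{OPT}$.

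The total weight never drops below the current target, so it ends at no less than $e^{-\alpha n}(1-\kappa\delta)^N$. As $\kappa\delta\le1/2$, we have

$$-N\ln(1-\kappa\delta)\le(\kappa+\kappa^2\delta)\,\delta N\le\kappa\cdot\text{OPT}+\kappa^2/n\le\kappa\cdot\text{OPT}+1.\qquad\square$$

## 5 $\text{Splice}(c,\theta)$: An Algorithm with Optimal Advice

**Theorem 5.1.** *For every $c>1$ and $\theta\ge0$, there is a deterministic algorithm that, on every input, has cost at most $c\cdot\text{OPT}$ and reads at most*

$$R(c,\theta)\,n+\theta\cdot\text{OPT}+O(\log n)$$

*bits of advice.*

**$\text{Splice}(c,\theta)$ Algorithm**

The advice gives $n$ and selects one of two modes.

- **Direct.** The advice lists the packets after which to acknowledge.
- **Spliced.** The advice splits the events into at most three intervals and describes a run on each. Follow these runs, send an extra acknowledgment at each boundary between intervals, and acknowledge after packet $n$.

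### 5.1 Analysis of $\text{Splice}(c,\theta)$

A *coded run* is a timely run together with numbers $b_e\ge0$ that have the following property. On any interval $I$ of events, the decisions of the run can be reproduced online from $\sum_{e\in I}b_e/\ln2+O(\log n)$ bits. We write $L=\sum_e b_e$, and we set

$$K=\alpha n+\theta\ln2\cdot\text{OPT}+1+\ln(T+1).$$

**Lemma 5.2.** *Let $n\ge n_0$. For every grid value $\beta$, there is a coded run $\pi_\beta$ with*

$$L(\pi_\beta)+\beta\big(C(\pi_\beta)-c\cdot\text{OPT}\big)\le K.\tag{2}$$

*Moreover, $\pi_B$ can be taken to be the optimal run.*

*Proof.* Suppose first that $\beta<B$, and consider $\text{Sweep}(\beta)$. The pointer positions after $0,1,\dots,e$ events, taken modulo $1$, cut $[0,1)$ into at most $e+1$ half-open *cells*. Seeds in the same cell behave identically on the first $e$ events.

Some final cell $J$ carries at least a $1/(T+1)$ fraction of the final weight. Let $\pi_\beta$ be its run. By Lemma 4.2,

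$$|J|\,e^{-\beta C(\pi_\beta)}\ge\frac{\exp(-\alpha n-\kappa\cdot\text{OPT}-1)}{T+1}.$$

Let $J_e$ be the cell that contains $J$ after $e$ events, and put $b_e=\ln(|J_{e-1}|/|J_e|)$. Then $L=\ln(1/|J|)$, and taking logarithms gives (2).

It remains to describe the run on an interval $I=\{e_0+1,\dots,e_1\}$. Write $J_{e_0}=[y,y+\lambda)$ and

$$m=\Big\lceil\log_2\frac{|J_{e_0}|}{|J_{e_1}|}\Big\rceil=\Big\lceil\sum_{e\in I}\frac{b_e}{\ln2}\Big\rceil.$$

The cell $J_{e_1}\subseteq J_{e_0}$ has length at least $\lambda2^{-m}$. It therefore contains a seed $u=y+\lambda z2^{-m}$ for some integer $0\le z<2^m$.

The advice gives $z$ in $m$ bits. It also gives $\beta$, $e_0$, $e_1$, $m$ and the rank of $J_{e_0}$ among the cells after $e_0$ events. These take $O(\log n)$ bits, since (2) bounds $m$ by a polynomial in $n$. The algorithm simulates $\text{Sweep}(\beta)$ from the start. After event $e_0$ it knows $J_{e_0}$, computes $u$, and follows that seed. This reproduces $\pi_\beta$ on $I$.

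For $\beta=B$, take the optimal run. Set $b_e=\ln(2n)$ if it acknowledges after $e$, and $b_e=0$ otherwise. It is described on any interval by listing packet indices. Since $L\le\text{OPT}\ln(2n)\le B(c-1)\text{OPT}$ and $C\le\text{OPT}$, the left side of (2) is at most $0$. □

Inequality (2) controls only a weighted sum of advice and cost. To control both, we combine two runs with neighboring values of $\beta$.

*Proof of Theorem 5.1.* If $\text{OPT}\le\max\{n_0,4/(c-1)\}$, the direct mode describes the optimal schedule in $O(\log n)$ bits. Assume otherwise, so that $n\ge n_0$. Put $C^*=c\cdot\text{OPT}-4$. Then $C(\pi_B)\le\text{OPT}\le C^*$. Let $\beta'$ be the least grid value with $C(\pi_{\beta'})\le C^*$.

**Case (I): $\beta'=1/n$.** By (2), $L(\pi_{\beta'})\le K+c\cdot\text{OPT}/n\le K+c$. The algorithm follows this run throughout, and (1) bounds its cost by $c\cdot\text{OPT}$.

**Case (II): $\beta'>1/n$.** Let $\beta=\beta'-1/n$, $\pi=\pi_\beta$ and $\pi'=\pi_{\beta'}$. Then $C(\pi)>C^*\ge C(\pi')$. Replacing $\beta'$ by $\beta$ in inequality (2) for $\pi'$ raises its left side by at most $c$. So both runs satisfy

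$$L+\beta(C-c\cdot\text{OPT})\le K+c.\tag{3}$$

With primes referring to $\pi'$, define

$$h_e=(b'_e+\beta q'_e)-(b_e+\beta q_e),\qquad H_t=\sum_{e\le t}h_e.$$

Choose $t_0\in\{0,\dots,T\}$ to maximize $H_{t_0}$. For $0\le m\le T$, let $S_m$ consist of the first $m$ events in the cyclic order $t_0+1,\dots,T,1,\dots,t_0$. For some $t$, the sum of $h_e$ over $S_m$ equals either $H_t-H_{t_0}$ or $H_T-H_{t_0}+H_t$. In both cases it is at most $\max\{0,H_T\}$.

Let $L_m$ and $C_m$ be the totals obtained by using $(b'_e,q'_e)$ on $S_m$ and $(b_e,q_e)$ elsewhere. We have just shown that $L_m+\beta C_m$ is at most the larger of its values at $m=0$ and $m=T$. Hence every pair $(L_m,C_m)$ satisfies (3).

Take the least $m$ with $C_m\le C^*$. Since $C_0>C^*$ and consecutive values differ by at most $2$, we have $C_m>c\cdot\text{OPT}-6$. Then (3) gives

$$L_m\le K+c+6\beta=K+O(\log n).$$

The set $S_m$ and its complement form at most three intervals in total. The algorithm follows $\pi'$ on $S_m$ and $\pi$ elsewhere, reading $L_m/\ln2+O(\log n)$ bits. Because it acknowledges at the boundaries, its pending packets are always among those of the run it is following. Its own run is therefore timely and costs at most $C_m+2$. By (1), its true cost is at most $C_m+4\le c\cdot\text{OPT}$.

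In both cases, the advice has length at most $K/\ln2+O(\log n)$, as claimed. □

**Consistency and Robustness.** Wrong advice can make $\text{Splice}$ arbitrarily expensive. This can be prevented without changing the leading terms of the advice length.

**Theorem 5.3** (Appendix §A.2)**.** *Let $1<c<e/(e-1)$ and $\theta\ge0$. There is a deterministic algorithm with the following guarantees.*

- *With correct advice, it reads at most $R(c,\theta)\,n+\theta\cdot\text{OPT}+O(\log^2n)$ bits and has cost at most $c\cdot\text{OPT}$.*
- *With any finite advice string, it has cost at most $2\cdot\text{OPT}+5$.*

*For $f_{\max}$ and $f_{\text{sum}}$, a randomized variant keeps the first guarantee and has expected cost at most $\frac e{e-1}\text{OPT}+O(1)$ with any advice.*

**Proof sketch.** We apply Theorem 5.1 to $O(\log n)$ blocks of slowly growing optimal cost. Correct advice then performs well on every prefix of the input. The algorithm checks this online and discards the advice when the check fails.

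## 6 Limitations of Smaller Predictions

We now show that no prediction mechanism can do with less information. Suppose that an algorithm plans to acknowledge $t$ time units after an arrival, and that the next packet comes after a gap $g$. Under $f_{\max}$, the optimum pays $\min(g,1)$ for this gap. The algorithm pays at least

$$\varphi(t,g)=\begin{cases}g&\text{if }g\le t,\\1+t&\text{if }g>t.\end{cases}$$

Fix $\kappa\ge\beta>0$, and let $\nu=k/(d+\kappa e^{-k})$. Let $P_{\beta,\kappa}$ be the distribution with density $\nu\,d\,e^{-kg}$ on $(0,1)$ and an atom of mass $\nu e^{-k}$ at $g=2$. Its total mass is $1$, and $\nu e^{-\beta}=e^{-\Lambda(\beta,\kappa)}$. Mutual information $\mathrm I(\cdot\,;\cdot)$ is measured in nats.

**Lemma 6.1.** *Let $g_1,\dots,g_m$ be independent with law $P_{\beta,\kappa}$, and let $Y$ be any random variable. Let each $t_j\in[0,\infty]$ be a function of $Y,g_1,\dots,g_{j-1}$. Then*

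$$\mathrm I(g_1,\dots,g_m;Y)\ \ge\ m\,\Lambda(\beta,\kappa)+\mathbb E\sum_{j=1}^m\big(\kappa\min(g_j,1)-\beta\varphi(t_j,g_j)\big).$$

*Proof.* Multiplying $P_{\beta,\kappa}$ by $e^{\kappa\min(g,1)}$ gives a measure with density $\nu\,d\,e^{-dg}$ on $(0,1)$ and mass $\nu e^{-d}$ at $2$. For $t\in[0,1]$, this measure gives mass $\nu e^{-dt}$ to $(t,\infty)$. Since $d/(d+\beta)=e^{-\beta}$, we obtain

$$\mathbb E\,e^{\kappa\min(g,1)-\beta\varphi(t,g)}=\nu\frac{d}{d+\beta}\big(1-e^{-(d+\beta)t}\big)+\nu e^{-\beta}e^{-(d+\beta)t}=\nu e^{-\beta}=e^{-\Lambda}.$$

For $t>1$, we have $\varphi(t,g)\ge\varphi(1,g)$ whenever $g<1$ or $g=2$. The expectation is thus at most $e^{-\Lambda}$ for every $t$.

Let $F$ be the sum in the statement, which is a bounded function of the gaps and $Y$. Let $\mathbb E_0$ denote expectation when $Y$ is drawn independently of the gaps. Integrating out $g_m,g_{m-1},\dots,g_1$ in this order gives $\mathbb E_0e^F\le e^{-m\Lambda}$.

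The inequality of Donsker & Varadhan (1975) states that $\mathbb E_\mu F\le\mathrm{KL}(\mu\,\|\,\mu_0)+\ln\mathbb E_{\mu_0}e^F$ for probability measures $\mu,\mu_0$ and bounded $F$. Apply it with $\mu$ the joint law of the gaps and $Y$, and $\mu_0$ the product of their laws. The divergence is the mutual information, and the claim follows. □

**Theorem 6.2.** *Consider $f_{\max}$ or weighted $f_{\text{sum}}$, and suppose that $R(c,\theta)>0$. For every $n\ge2$, there is a distribution on $n$-packet inputs $\sigma$ with the following properties.*

*(a) If an online algorithm receives a prediction $Y$ in advance and achieves $\mathbb E[\text{ALG}]\le c\,\mathbb E[\text{OPT}]+a$, then*

$$\frac{\mathrm I(\sigma;Y)}{\ln2}\ge R(c,\theta)\,n+\theta\,\mathbb E[\text{OPT}]-O(1).$$

*(b) Every randomized $c$-competitive algorithm reads, on some $n$-packet input, at least $R(c,\theta)\,n+\theta\cdot\text{OPT}-O(1)$ advice bits in expectation.*

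*Proof.* By Lemma 3.1(a), there is a $\beta$ with $\Lambda(\beta,\kappa)=R(c,\theta)\ln2$, where $\kappa=\beta c+\theta\ln2$. Draw $g_1,\dots,g_{n-1}$ independently from $P_{\beta,\kappa}$. For $f_{\max}$, set $a_{j+1}-a_j=g_j$. For weighted $f_{\text{sum}}$, set $w_j=n^j$ and $a_{j+1}-a_j=g_j/w_j$.

Consider the schedule that acknowledges after packet $n$ and after each packet $j$ with $g_j=2$. In the weighted case, packets $1,\dots,j$ have total weight at most $w_j\,n/(n-1)$. So in both cases

$$\text{OPT}\le2+\sum_j\min(g_j,1).$$

(a) Include the algorithm's private random bits in $Y$, which does not change the mutual information. Let $t_j$ be the waiting cost at which packet $j$ would be acknowledged if no further packet arrived, or $\infty$ if it would never be. This is a function of $Y,g_1,\dots,g_{j-1}$. Between arrivals $j$ and $j+1$, the algorithm pays at least $\varphi(t_j,g_j)$. Lemma 6.1 gives

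$$\begin{aligned}\mathrm I(\sigma;Y)&\ge(n-1)\Lambda+\kappa\big(\mathbb E[\text{OPT}]-2\big)-\beta\big(c\,\mathbb E[\text{OPT}]+a\big)\\&=(n-1)\Lambda+\theta\ln2\cdot\mathbb E[\text{OPT}]-2\kappa-\beta a.\end{aligned}$$

(b) Let $b$ be the number of advice bits read. Replace the unread bits of the tape by fresh coin flips, which does not affect the execution. Let $Y$ consist of this tape and the algorithm's random bits. Given $\sigma$ and the random bits, the law of the tape has divergence $b\ln2$ from that of a uniform tape. Hence $\mathrm I(\sigma;Y)\le\mathbb E[b]\ln2$. Part (a) now bounds the average of $b-\theta\cdot\text{OPT}$ from below, and some input attains at least this average. □

Under $f_{\max}$, the hard input has independent, identically distributed gaps. The bound therefore holds for stationary traffic whose statistics are known exactly. It also covers predictions that are noisy or revealed incrementally, since giving them all in advance only helps the algorithm.

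**Theorem 6.3** (Appendix §A.3)**.** *Let $0\le\theta<Q(c)$. Under $f_{\max}$, weighted $f_{\text{sum}}$ or unweighted $f_{\text{sum}}$, no randomized $c$-competitive algorithm reads at most $\theta\cdot\text{OPT}+o(n)$ advice bits in expectation on every input.*

**Proof sketch.** Only the unweighted case needs a new argument. We simulate weights by bursts and reset the burst size after a constant number of steps, so that $n$ stays proportional to the number of gaps.

Combining these bounds with Theorem 5.1 gives the characterization.

**Corollary 6.4.** *Let $c>1$. Under $f_{\max}$ and weighted $f_{\text{sum}}$, the advice complexity of ratio $c$ lies between $R(c)\,n-O(1)$ and $R(c)\,n+O(\log n)$. Under all three objectives, $Q(c)$ is the least $\theta\ge0$ for which $\theta\cdot\text{OPT}+O(\log n)$ bits suffice.*

## 7 Numerical Values

Table 1 evaluates the two rates. For comparison, it includes the direct way to economize on next-arrival predictions under $f_{\max}$. That method asks, for a random fraction of the gaps, whether the gap exceeds $1$, and uses randomized ski rental on the others. It needs $1-(e-1)(c-1)$ bits per packet.

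| Competitive ratio $c$ | 1.01 | 1.1 | 1.1716 | 1.3 | 1.4 | 1.5 |
|---|---|---|---|---|---|---|
| Querying random gaps (bits per packet) | 0.98 | 0.83 | 0.71 | 0.48 | 0.31 | 0.14 |
| $R(c)$ (bits per packet) | 0.94 | 0.61 | 0.43 | 0.21 | 0.09 | 0.02 |
| $Q(c)$ (bits per unit of OPT) | 3.53 | 1.39 | 0.92 | 0.40 | 0.16 | 0.03 |

Table 1: Approximate advice rates. No proof depends on these values.

**Remaining questions.** For unweighted $f_{\text{sum}}$, we determine the rate per unit of optimal cost, but we prove only the upper bound $R(c)$ on the rate per packet. Also, our advice is computed from the true input. We do not address how closely a learned predictor can approach these rates.

# A Omitted Proofs

## A.1 Proof of Lemma 3.1

*Proof.* (a) We have $d+\beta\le k$ and $\kappa e^{\beta-k}\le k$, so $\Lambda\le\ln2$. Put $v=\kappa-\beta=(c-1)\beta+\theta\ln2$. Rearranging the definition of $\Lambda$ gives

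$$\Lambda(\beta,\kappa)\le0\iff1+\beta/v\le e^{v+d}\iff v\ge v(\beta).$$

This holds for all $\beta$ exactly when $\theta\ge Q(c)$. Since $\beta/v\le1/(c-1)$, it always holds for large $\beta$. As $\beta\to0$, we have $d\to1$, and $\Lambda$ has a nonpositive limit. By continuity, a positive supremum is attained.

(b) The root $v=v(\beta)$ satisfies $v/\beta=1/(e^{v+d}-1)$. As $\beta\to0$, it follows that $v\to0$ and $v/\beta\to1/(e-1)$. So $Q(c)\ge0$ for all $c$, and $Q(c)>0$ when $c-1<1/(e-1)$.

We claim that $v+d\ge1$ for every $\beta$. Otherwise $v>\beta/(e-1)>\beta/2$. But $d+\beta/2=(\beta/2)\coth(\beta/2)\ge1$, which is a contradiction. Hence $v(\beta)\le\beta/(e-1)$, and $Q(c)=0$ when $c-1\ge1/(e-1)$. By (a), $R(c)$ vanishes exactly when $Q(c)$ does.

(c) As $\beta\to\infty$, we have $\Lambda(\beta,\beta)=\ln\big(1+\beta e^{-d}/(d+\beta)\big)\to\ln2$. Continuity in $\kappa$ and part (a) give $R(1+\varepsilon)\to1$.

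For the second claim, $0<d<1$ implies $v(e^v-1)\le\beta\le ve^{v+1}$ at $v=v(\beta)$. In particular, the continuous function $v(\beta)$ takes every positive value. Therefore

$$\sup_{v>0}\big(v-\varepsilon ve^{v+1}\big)\le Q(1+\varepsilon)\ln2\le\sup_{v>0}\big(v-\varepsilon v(e^v-1)\big).$$

Let $v_0=\ln(1/\varepsilon)-\ln\ln(1/\varepsilon)$, so that $\varepsilon v_0e^{v_0}\to1$. Taking $v=v_0$ shows that the left side is at least $v_0-O(1)$. For small $\varepsilon$ and $v=v_0+y$ with $y\ge0$, we have $\varepsilon v(e^v-1)\ge e^y/2\ge y$. So the right side is at most $v_0$. □

## A.2 Proof of Theorem 5.3

*Proof.* Let $\bar c=e/(e-1)$ and $\varepsilon=\bar c/c-1>0$. Let $\text{OPT}_j$ be the optimal cost of the first $j$ packets. It is nondecreasing in $j$, and it is known once packet $j$ has arrived.

**Blocks.** Group the batches of the optimal schedule into consecutive blocks as follows. Let $S$ be the total cost of the batches grouped so far. If the next batch costs more than $\varepsilon S$, it forms a *large* block by itself. Otherwise, the next block is *small* and consists of as many batches as fit within total cost $\varepsilon S$.

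After the first block we have $S\ge1$, and any two consecutive blocks multiply $S$ by at least $1+\varepsilon$. Since $\text{OPT}\le n$, there are $O(\log n)$ blocks.

The optimal schedule is optimal on any sequence of consecutive batches, in particular on each block. For a large block, the advice gives its number of packets, and the algorithm acknowledges after the last one. For a small block, the algorithm runs $\text{Splice}(c,\theta)$ on that block. Summing Theorem 5.1 over the blocks gives the stated cost and advice length.

**Prefix bound.** We claim that, with correct advice, the cost accrued while at most $j$ packets have arrived is at most $\bar c\cdot\text{OPT}_j$. Let $S\le\text{OPT}_j$ be the optimal cost of the blocks before the one containing packet $j$.

If that block is small, the accrued cost is at most $c(1+\varepsilon)S\le\bar c\cdot\text{OPT}_j$.

If it is large, let $X\ge S$ be the cost that the optimal schedule has accrued so far. Then $X\le\text{OPT}_j$. Otherwise, we could serve the first $j$ packets optimally, which leaves nothing pending, and then follow the optimal schedule, at a smaller total cost. The algorithm has accrued at most $cS+(X-S)\le cX\le\bar c\cdot\text{OPT}_j$.

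**Monitoring.** The algorithm follows the advice until the advice cannot be decoded or the accrued cost reaches $\bar c\cdot\text{OPT}_j+1$, where $j$ is the current number of arrivals. It then acknowledges and serves the remaining packets with a fallback algorithm. By the prefix bound, correct advice never causes a switch.

If there is no switch, the total cost is at most $\bar c\cdot\text{OPT}+1$, and all packets are cleared because $D_n$ is unbounded.

If there is a switch, the cost up to and including it is at most $\bar c\cdot\text{OPT}_j+3$, since the accrued cost jumps by at most $1$ at a time. Let $\text{OPT}'$ be the optimal cost of the remaining packets. Adding an acknowledgment after packet $j$ to the optimal schedule shows that $\text{OPT}_j+\text{OPT}'\le\text{OPT}+1$. A fallback of cost at most $r\cdot\text{OPT}'$, with $r\ge\bar c$, therefore gives total cost at most $r\cdot\text{OPT}+r+3$.

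For $r=2$, use the greedy rule of Dooly et al. (2001), which acknowledges when the pending packets have accrued waiting cost $1$. Each of its batches costs $2$. During each batch, the optimum either acknowledges or pays waiting cost at least $1$ on the packets of that batch. This gives the bound $2\cdot\text{OPT}+5$.

For $r=e/(e-1)$, use the randomized algorithm of Karlin et al. (2001) under $f_{\text{sum}}$. Under $f_{\max}$, use the randomized ski-rental algorithm of Karlin et al. (1994) after each arrival. □

## A.3 Proof of Theorem 6.3

*Proof.* By Lemma 3.1(a), $R(c,\theta)>0$. Theorem 6.2(b) therefore settles $f_{\max}$ and weighted $f_{\text{sum}}$.

For unweighted $f_{\text{sum}}$, choose $\beta$ with $\Lambda=\Lambda(\beta,\kappa)>0$, where $\kappa=\beta c+\theta\ln2$. Fix an integer $M\ge2$ with $(M-1)\Lambda\ge2\kappa+1$.

The input consists of $r$ rounds of $M$ bursts each. Burst $j$ of a round contains $M^j$ simultaneous packets. For $j<M$, the next burst follows after time $g/M^j$, where $g$ is a fresh sample from $P_{\beta,\kappa}$. The next round begins one time unit after burst $M$. Since $M$ is constant, $n=\Theta(r)$.

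Consider the schedule that acknowledges at the end of each round and after each burst whose sample is $g=2$. The first $j$ bursts of a round contain at most $M^j\cdot M/(M-1)$ packets. Summing over all $r(M-1)$ samples gives

$$\text{OPT}\le2r+\sum\min(g,1).$$

For a sample $g$ that follows burst $j$, define a threshold $t$ as follows. If the algorithm acknowledges while the burst is being presented, set $t=0$. Otherwise, let $t$ be $M^j$ times the time that it would wait if no further packet arrived. From the first packet of this burst to the first packet of the next, the algorithm pays at least $\varphi(t,g)$. These periods are disjoint.

Define $b$ and $Y$ as in the proof of Theorem 6.2(b). Each threshold is a function of $Y$ and the earlier samples, so Lemma 6.1 gives

$$\begin{aligned}\mathbb E[b]\ln2&\ge r(M-1)\Lambda+\kappa\big(\mathbb E[\text{OPT}]-2r\big)-\beta\big(c\,\mathbb E[\text{OPT}]+a\big)\\&\ge\theta\ln2\cdot\mathbb E[\text{OPT}]+r-\beta a.\end{aligned}$$

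Thus, for arbitrarily large $n$, some input requires $\theta\cdot\text{OPT}+\Omega(n)$ bits in expectation. □
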